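# Efficient Nonparametric Regression with Missing Outcomes: Exact Minimax Bounds and a Kernel Estimator That Adapts to the Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of a regression curve in a scalar covariate, under integrated squared error, when the outcome is missing at random given the covariate and auxiliary variables. Wang, Rotnitzky and Lin (2010) found the best augmented inverse probability weighted (AIPW) kernel estimator and asked whether it is optimal in a larger class. We obtain the exact local asymptotic minimax risk among all estimators. The joint law of the outcome and the auxiliaries is assumed to have β derivatives in the covariate, and a model is any continuously varying Hilbert-norm constraint on the βth derivative. The selection probabilities satisfy a tail condition, and their log odds vary boundedly with the covariate. In the unrestricted model the bound depends on the whole spectrum of the information operator. If the residual variance is positive, every linear smoother of an AIPW pseudo-outcome misses this bound unless the auxiliaries predict neither the outcome mean nor selection. We then construct a single kernel estimator that attains the bound in all of these models at once, without knowing the model or β, provided the selection probabilities are known or estimated faster than the curve. It keeps the complete-data rate if instead the outcome regression is estimated that fast. When the residual variance is bounded below, the tail condition is necessary and sufficient for that rate in the unrestricted model. It can hold when the AIPW variance is infinite.

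**Key Words:** Adaptation; Auxiliary variables; Double robustness; Efficiency bound; Information operator; Pinsker's constant

## 1 INTRODUCTION

For a finite dimensional parameter, semiparametric theory says how best to use auxiliary variables when outcomes are missing: one averages the efficient influence function (Robins et al. 1994). Wang, Rotnitzky and Lin (2010), hereafter WRL, carried this prescription over to the curve $\theta(z)=E(Y|Z=z)$. Let $U$ denote the auxiliaries, $\pi_0(Z,U)$ the probability of observing $Y$, and $\delta_0=E(Y|Z,U)$. They showed that the smallest variance of an AIPW kernel estimator is proportional to
$$W_{opt}(z)=E\{\mathrm{var}(Y|Z,U)/\pi_0\mid Z=z\}+\mathrm{var}(\delta_0\mid Z=z).\tag{1}$$
They left open whether this estimator is optimal beyond the AIPW class, and they warned about small selection probabilities.

Smoothing the AIPW pseudo-outcome has since become the standard benchmark. Kennedy (2023) gave conditions under which a feasible estimator matches this oracle. Kennedy et al. (2024) and Liu and Neykov (2026) studied minimax rates for treatment effect curves with rough nuisance functions, and Gu et al. (2026) sharpened the nuisance remainder for scalar targets. That literature measures the cost of not knowing the nuisance functions. We ask whether the oracle itself is efficient.

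Exact efficiency bounds for curves go back to Pinsker (1980), Nussbaum (1985) and, in local form, Golubev (1991). The closest results to ours are those of Efromovich. He treated known one-parameter families (1996), outcomes missing at random given $Z$ alone (2011), and complete data with auxiliaries that affect the scale and enter the mean additively (2013). In each case the model is given and the bound involves an ordinary Fisher information. Matsuda (2022) proved a Pinsker theorem, with adaptation, for Gaussian sequences of finite dimensional vectors.

We make three contributions, under the conditions of Section 2. First, we derive the exact bound for a general incomplete-data mechanism and a general, possibly infinite dimensional, model. It is typically smaller than the bound suggested by semiparametric theory, because different frequencies of the curve should be estimated from different transformations of the data. Second, for missing outcomes with well estimated selection probabilities, one estimator attains the bound of every such model simultaneously. By contrast, a regular estimator of a mean must pay the variance of the least favorable submodel. Third, we determine exactly how small the selection probabilities may be before the complete-data rate is lost.

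## 2 THE NONPARAMETRIC MODEL WITH MISSING OUTCOMES

Each of $n$ independent subjects has full data $(Z,X)$, where $Z\in[0,1]$ has density $f$ and $X=(U,Y)$. We observe $(Z,O)$. All variables take values in standard Borel spaces. Let $p(z,x)$ be the density of $X$ given $Z=z$ with respect to a probability measure $\nu$. The target is $\theta_p(z)=\int y\,p(z,x)\,d\nu(x)$, and the loss is $\|\hat\theta-\theta_p\|^2=\int_0^1(\hat\theta-\theta_p)^2dz$.

The density $p$ ranges over a neighborhood of a fixed $p_0$, while $f$ and the observation mechanism stay fixed. We write $E_z$ and $\|\cdot\|_z$ for the expectation and $L^2$ norm given $Z=z$ under $p_0$, and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Fix an integer $\beta\ge1$ and put $q=2\beta/(2\beta+1)$. The letters $c,C$ denote positive constants, and $\varpi=3.14159\ldots$

The efficiency bound is proved under the following assumptions.

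I) $f$ is positive and Lipschitz.

II) $0<p_0\le C$, $p_0(z,x)$ is continuous in $z$ for each $x$, and $0<\mathrm{var}_\nu(Y)<\infty$. The map $z\mapsto p_0(z,\cdot)$ lies in the Sobolev space $H^\beta([0,1];L^2(\nu))$.

III) The law of $O$ given $(Z,X)=(z,x)$ is $\kappa(z,o)Q(do|x)$. Here $Q$ is a Markov kernel, and $\kappa$ is continuous in $z$ and bounded away from $0$ and $\infty$.

IV) For each $b\in(0,1]$ there is a function $g_b(o)$ with $\|Y-Qg_b\|_\nu\le b$ and $\int Q(g_b^2)\,d\nu\le\bar V(b)$, where $\bar V$ is nonincreasing and $\int_0^1\bar V(x^\beta)\,dx<\infty$.

No smoothness in $U$ is assumed. In the *missing outcome problem*, $O=(U,R,RY)$ and $\Pr(R=1|Z,U,Y)=\pi_0(Z,U)$. There we replace III) and IV) by the following conditions.

M1) $0<\pi_0<1$, $\pi_0$ is continuous in $z$, and $|\mathrm{logit}\,\pi_0(z,u)-\mathrm{logit}\,\pi_0(0,u)|\le C$. Also $E_\nu(Y^2|U)\le C$, and $U$ has the same marginal law under $\nu$ as under $p_0$.

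M2) Under $p_0$, $\displaystyle\int_0^1\Pr\{\pi_0(Z,U)\le t\}^{1/q}\,t^{-2}\,dt<\infty$.

Condition M1) gives III), with $Q$ the missingness mechanism at $z=0$ and
$$\kappa(z,o)=\left\{\frac{\pi_0(z,u)}{\pi_0(0,u)}\right\}^{r}\left\{\frac{1-\pi_0(z,u)}{1-\pi_0(0,u)}\right\}^{1-r}.\tag{2}$$
Appendix A.5 shows that M1) and M2) imply IV). Condition M2) is automatic if $\pi_0$ is bounded away from zero.

A model specifies in which directions, and how quickly, the law of $X$ may change with $z$. Formally, a *model* $B$ consists of a separable Hilbert space $\mathbb H$ and bounded linear maps $B_z$ from $\mathbb H$ into the scores at $z$. These are the functions $s(X)$ with $E_zs=0$ and $\|s\|_z<\infty$. The adjoint is defined by $\langle B_z^*r,a\rangle=E_z(rB_za)$. We require $p_0(z,\cdot)^{1/2}B_za\in L^2(\nu)$ and $B_z^*r\in\mathbb H$ to be continuous in $z$, for each $a\in\mathbb H$ and $r\in L^2(\nu)$.

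For $0<\epsilon\le1$, let $\mathcal N(B,\epsilon)$ be the set of conditional densities $p\in H^\beta([0,1];L^2(\nu))$ such that $|p-p_0|\le\epsilon$ and
$$\partial_z^\beta(p-p_0)=p_0\,B_za(z)+\rho(z),\qquad\int_0^1\|a(z)\|^2dz\le1,\qquad\int_0^1\|\rho(z)\|_\nu^2dz\le\epsilon^2,\tag{3}$$
for some $a(\cdot)$ and $\rho(\cdot)$. The remainder $\rho$ leaves room for the curvature of nonlinear families. The local minimax risk is
$$\mathcal R_n(B,\epsilon)=\inf_{\hat\theta}\sup_{p\in\mathcal N(B,\epsilon)}E_p\|\hat\theta-\theta_p\|^2.$$
The infimum is over all estimators, including those that know $p_0$, $f$, $B$, $\beta$ and the observation mechanism.

We say that $B$ has *tangent spaces* $\mathcal T_z$ if $B_zB_z^*$ is a positive constant $L_0^2$ times the orthogonal projection onto a closed space $\mathcal T_z$ of scores. In the *unrestricted model*, $\mathcal T_z$ contains all scores. It is obtained from $\mathbb H=L^2(\nu)$ and $B_za=L_0(ap_0^{-1/2}-\int ap_0^{1/2}d\nu)$. Smaller tangent spaces describe parametric and semiparametric models; see Section 5.

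## 3 THE STACKED KERNEL ESTIMATING EQUATIONS

The estimator smooths many transformations of the data, each over many frequency bands. It then uses the AIPW pseudo-outcome only to decide how to combine the resulting curves.

Divide $[0,1]$ into $\lceil n^{1/2}\rceil$ equal bins. Given a subsample, let $w_i$ be the bin length divided by the number of its subjects in the bin of $Z_i$. For a finite dimensional space $S\subset L^2[0,1]$ and a transformation $G(Z,O)$, let $\hat m_{S,G}\in S$ solve
$$\sum_iw_i\,\phi(Z_i)\,G(Z_i,O_i)-\int_0^1\phi\,\hat m_{S,G}\,dz=0\quad\text{for all }\phi\in S.\tag{4}$$
Thus $\hat m_{S,G}(z)=\sum_iw_iK_S(z,Z_i)G(Z_i,O_i)$, where $K_S$ is the projection kernel of $S$.

For an order $\beta$, the bands are defined as follows. Let $\mathcal P_j$ be the piecewise polynomials of degree at most $\beta$ on the dyadic intervals of length $2^{-j}$, with $\mathcal P_{-1}=\{0\}$. The *coarse bands* are the spaces $\mathcal P_j\ominus\mathcal P_{j-1}$.

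Next, consider the compact operator on $L^2[0,1]$ that integrates $\beta$ times and then projects off $\mathcal P_0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its nonzero singular values, with left and right singular functions $e_k$ and $\tilde e_k$. A subscript $I$, as in $e_{Ik}$, denotes the rescaled copy on an interval $I$ with unit $L^2$ norm. The *fine bands* are the spaces $\mathrm{span}\{e_{Ik}:I\subset A,\ |I|=2^{-j}\}$, with $I$ and $A$ dyadic. We use all orders up to $\log n$, and all bands with $2^j\le n$, $k\le\log n$ and $|A|\ge1/\log n$.

Let $\varphi_1,\varphi_2,\ldots$ be bounded functions of $O$ whose span is dense in $L^2$ of every probability law. The indicators of a countable generating algebra will do. Split the sample into three parts, the first and third of size $\lceil n/\log n\rceil$.

*Step 1.* On the first part, fit working models $\hat\pi\in(0,1)$ and $\hat\delta$, with $|\hat\delta|\le C$. Define $\hat\kappa$ by putting $\hat\pi$ in (2).

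*Step 2.* On the second part, solve (4) for every band and each of the transformations
$$\frac{\varphi_m(O)}{\hat\kappa(Z,O)},\qquad\frac{RY}{\{\hat\pi(0,U)+t\}\hat\kappa(Z,O)},\qquad\varphi_m(U,0,0),\qquad\hat\delta(Z,U),\tag{5}$$
where $m\le\log n$ and $t\in\{1,1/2,1/4,\ldots\}$ with $t\ge n^{-2}$. Let $\mathcal S$ be the span of these $O(\log^5n)$ curves.

*Step 3.* On the third part, solve (4) with $S=\mathcal S$ and with $G$ equal to
$$\hat\Psi=\hat\delta+\frac{R(Y-\hat\delta)}{\hat\pi+n^{-2/3}}.\tag{6}$$
Truncate the solution at $\pm\log n$ and call it $\hat\theta_{ST}$.

The last step is linear aggregation in the sense of Nemirovski (2000). Rigollet and Tsybakov (2007) used aggregation for sharp adaptation to smoothness. Here it also finds the model.

Let $\delta_p=E_p(Y|Z,U)$. We consider two ways in which a working model can be right. In both, $\gamma>q/2$ is fixed and all constants are uniform in $p$. The inequalities involving fitted values are to hold, with probability $1-O(1/n)$, at all the points $(Z_i,U_i)$ and $(0,U_i)$.

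(S) $|\mathrm{logit}\,\hat\pi-\mathrm{logit}\,\pi_0|\le n^{-\gamma}$.

(O) $|\hat\delta-\delta_p|\le n^{-\gamma}$ and $\hat\pi\ge c\pi_0$, and $\delta_p$ is bounded by a constant.

Condition (S) holds in a two-stage design with known probabilities. Since $q/2<1/2$, both conditions allow slower than parametric convergence.

## 4 ASYMPTOTIC PROPERTIES

### 4.1 The efficiency bound

For $b\ge0$ define
$$V_z(b)=\inf\big\{E_zG(O)^2:\ \|B_z^*\{Y-E_z(G|X)\}\|\le b\big\}.\tag{7}$$
This is the least variance of a transformation whose bias is at most $b$ in every unit direction of the model. Put $L(z)=\|B_z^*Y\|$, and define the *effective variance*
$$W_B(z)=\frac{(\beta+1)(2\beta+1)}{2\beta^2}\int_0^1V_z\{L(z)x^\beta\}\,dx.\tag{8}$$
For a variance function $W$, let
$$\mathcal C_B(W)=(2\beta+1)^{1-q}\left\{\frac{\beta}{\varpi(\beta+1)}\int_0^1\frac{L(z)^{1/\beta}\,W(z)}{f(z)}\,dz\right\}^{q}.\tag{9}$$
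When $L$ is constant, this is Pinsker's constant for Sobolev radius $L$ and error variance $W$.

**THEOREM 1** *Under I)–III), for every model $B$ and every $\epsilon\in(0,1]$,*
$$\liminf_{n\to\infty}n^q\,\mathcal R_n(B,\epsilon)\ge\mathcal C_B(W_B).$$
*If IV) also holds, then*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}n^q\,\mathcal R_n(B,\epsilon)=\mathcal C_B(W_B)<\infty.$$

The proof is in Appendices A.1–A.3. Semiparametric theory uses only the value $V_z(0)$. Theorem 1 shows that for a curve the whole function $V_z$ matters.

For a model with tangent spaces, $W_B$ has a closed form. Let $\psi$ be the projection of $Y$ on $\mathcal T_z$, and suppose $\sigma^2(z)=\|\psi\|_z^2>0$. Let $\mathcal As=E_z(s|O)$ for $s\in\mathcal T_z$, so that $\mathcal A^*\mathcal A$ is the information operator. Let $\Lambda$ be a random variable distributed according to the spectral measure of $\mathcal A^*\mathcal A$ at $\psi/\sigma(z)$. The semiparametric variance bound for the mean of $Y$ is $\sigma^2(z)E(1/\Lambda)$; see van der Vaart (1991).

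**THEOREM 2** *Under I)–III), in a model with tangent spaces and at any $z$ with $\sigma(z)>0$,*
$$W_B(z)=\frac{\beta+1}{\beta}\,\sigma^2(z)\int_0^\infty\left[E\left\{\frac{t^2}{(\Lambda+t)^2}\right\}\right]^{1+1/(2\beta)}\frac{dt}{t^2}\ \le\ \sigma^2(z)\,E(1/\Lambda).\tag{10}$$
*When $W_B(z)$ is finite, equality holds if and only if $\psi$ is an eigenfunction of the information operator.*

In the unrestricted missing outcome problem, the right side of (10) is $W_{opt}(z)$, and the minimizers in (7) are
$$G_t=\frac{R(Y-\delta_0)}{\pi_0+t}+\frac{\delta_0-\theta_{p_0}}{1+t},\qquad t>0.$$
The efficient influence function is the limit $t=0$. Efficient smoothing lets $t$ grow with the frequency, so subjects with small selection probabilities are smoothed more heavily than the others.

An *unbiased linear smoother* is an estimator $l_0(z)+\sum_il_i(z)\Psi(Z_i,O_i)$, where $E(\Psi|Z,X)=Y$ and the $l_i$ depend on the data only through $Z_1,\ldots,Z_n$. This class contains the AIPW estimators of WRL with identity link, constant working variance, true $\pi_0$, any fixed augmentation function, and any nonrandom kernel and bandwidth.

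**COROLLARY 1** *In the missing outcome problem, assume I), II) and M1). For every $B$ and $\epsilon$, every sequence of unbiased linear smoothers satisfies*
$$\liminf_{n\to\infty}n^q\sup_{p\in\mathcal N(B,\epsilon)}E_p\|\hat\theta-\theta_p\|^2\ \ge\ \mathcal C_B(W_{opt})\ \ge\ \mathcal C_B(W_B).$$
*Suppose also that M2) holds, $B$ is unrestricted, and $\mathrm{var}(Y|Z,U)>0$ under $p_0$. Then the last inequality is strict unless, for almost every $z$, neither $\delta_0(z,U)$ nor $\pi_0(z,U)$ depends on $U$.*

In the unrestricted model, therefore, the answer to the question of WRL is negative whenever the auxiliaries predict the outcome mean or selection. Their own optimality theorem is unaffected, since it compares AIPW estimators with one another.

### 4.2 An estimator that is efficient in every model

**THEOREM 3** *In the missing outcome problem, assume I), II), M1) and M2).*

*(I) Uniformly over any uniformly bounded family of densities $p$, each satisfying (S) or (O),*
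$$E_p\|\hat\theta_{ST}-\theta_p\|^2\le E_p\min_{m\in\mathcal S}\|m-\theta_p\|^2+o(n^{-q}).$$

*(II) For every model $B$ such that (S) holds on $\mathcal N(B,\epsilon)$ for some $\epsilon>0$,*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}n^q\sup_{p\in\mathcal N(B,\epsilon)}E_p\|\hat\theta_{ST}-\theta_p\|^2=\mathcal C_B(W_B).\tag{11}$$

*(III) Over the members of $\mathcal N(B,\epsilon)$ that satisfy (O), the risk is $O(n^{-q})$. If every score $B_za$ is a function of $U$ alone, the double limit in (11), taken over these members, is at most $\mathcal C_B(W_B)$.*

The estimator does not depend on $B$, $\beta$, $p_0$ or $f$. Part (II) says that it does as well as an analyst who is told all four, and it needs no correct outcome model. Part (III) adds double robustness.

Part (I) requires no smoothness of $p$. It remains true if $\mathcal S$ is enlarged by polylogarithmically many curves computed from the first two parts of the sample. One may add the WRL estimators over a grid of bandwidths, for example. Then $\hat\theta_{ST}$ is no worse than the best of them, up to $o(n^{-q})$.

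### 4.3 Small selection probabilities

When the variance bound is infinite, a mean cannot be estimated regularly at the root-$n$ rate (Khan and Tamer 2010), and trimming is the usual response (Dorn 2025). For a curve the threshold is different.

**THEOREM 4** *In the missing outcome problem, assume I), II), M1), and $\mathrm{var}(Y|Z,U)\ge c$ under $p_0$. Let $B$ be unrestricted and fix $\epsilon\in(0,1]$.*

*(I) $\mathcal R_n(B,\epsilon)=O(n^{-q})$ if and only if M2) holds.*

*(II) Suppose also that $Y$ is bounded, $p_0\equiv1$, $\pi_0$ does not depend on $z$, and $\Pr(\pi_0\le t)\asymp t^\alpha$ as $t\downarrow0$, with $q<\alpha<1$. Then M2) holds. Nevertheless, every estimator $l_0(z)+\sum_il_i(z)g_n(O_i)$, with $g_n$ any nonrandom square integrable function and the $l_i$ depending only on $Z_1,\ldots,Z_n$, has maximal risk at least $c\,n^{-2/(1+1/\alpha+1/\beta)}$ for large $n$.*

The rate in (II) is slower than $n^{-q}$ by a power of $n$. For $\beta=2$ and $4/5<\alpha<1$, for instance, $W_{opt}$ is infinite and no linear smoother of a trimmed pseudo-outcome attains $n^{-4/5}$. Under (S), $\hat\theta_{ST}$ attains this rate with the optimal constant.

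## 5 EXAMPLES

Theorem 2 gives the following effective variances for missing outcomes.

*The least favorable submodel.* Let $\pi_0$ be bounded away from zero, and let $\mathcal T_z$ be spanned by $(Y-\delta_0)/\pi_0+\delta_0-\theta_{p_0}$. Then $W_B=W_{opt}$. So (1) is the correct variance in the hardest model.

*Variation through the auxiliaries.* Let $\mathcal T_z$ consist of all scores that are functions of $U$. This describes rapid change in the law of $U$ given $Z$, with the law of $Y$ given $(Z,U)$ held fixed. Then $\Lambda=1$ and $W_B=\mathrm{var}(\delta_0|Z=z)$. The term in $1/\pi_0$ disappears, and $\hat\theta_{ST}$ achieves this variance under either (S) or (O).

*The normal simulation design of WRL.* Here $Z$ is uniform, $U$ is independent of $Z$ and uniform on $(0,6)$, and $Y=m(Z)+1.3U+N(0,3)$. Let $\pi_0$ depend on $U$ only and be bounded away from zero, with $E\pi_0=1/2$. The assumptions hold if, under $\nu$, $Y$ given $U$ is $N(1.3U,6)$. When only $m$ varies, $\mathcal T_z$ is spanned by $Y-\delta_0$, and
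$$W_B=3/E\pi_0=6,\qquad W_{opt}=3E(1/\pi_0)+5.07\ge11.07.$$
For $\beta=2$, the limiting maximal risk of every unbiased linear smoother is at least $1.6$ times that of $\hat\theta_{ST}$, which is told nothing about additivity or independence. With half of the outcomes missing, $W_B$ is even below $\mathrm{var}(Y|Z)=8.07$.

## 6 DISCUSSION

Efficiency for curves differs from efficiency for means in two ways. A single influence function is not enough, because the best trade of bias for variance changes with the frequency. Also, the model need not be known. The curve has about $n^{1/(2\beta+1)}$ effective coefficients, so learning polylogarithmically many combination weights costs nothing to first order.

The results concern integrated loss, the identity link, a scalar covariate, integer smoothness and the neighborhoods (3). The gains come from smoothness of the joint law of $(U,Y)$ in $z$, which is a stronger assumption than smoothness of $\theta$ alone. Under (O) we have proved only an upper bound. We make no claim about pointwise risk or confidence bands, and we have not studied finite-sample performance, for which a much smaller list of transformations would be advisable.

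## Appendix

Put
$$\mathcal V=\int_0^1\frac1{f(z)}\int_0^\infty V_z\{(\varpi x)^\beta\}\,dx\,dz.$$
Since $V_z(b)=0$ for $b\ge L(z)$, a change of variables gives
$$n^q\inf_{h>0}\left(h^{2\beta}+\frac{\mathcal V}{nh}\right)=(2\beta+1)\left(\frac{\mathcal V}{2\beta}\right)^q=\mathcal C_B(W_B).\tag{A.1}$$

### A.1 Duality and Continuity

For a score $s$, let
$$i_z(s)=E_z\{E_z(s|O)^2\},\qquad\Gamma_z(s)=\frac{\{E_z(Ys)\}^2}{1+f(z)i_z(s)}.$$
The following identity is a form of the duality in Donoho (1994). For $b>0$, with $0/0=0$,
$$V_z(b)=\sup_{a\in\mathbb H}\frac{\{|E_z(YB_za)|-b\|a\|\}_+^2}{i_z(B_za)}=f(z)\sup_{a\in\mathbb H}\{\Gamma_z(B_za)-b^2\|a\|^2\}.\tag{A.2}$$

To prove it, call the middle term $M$. If $G$ is feasible in (7), then $|E_z(YB_za)|\le\{E_zG^2\,i_z(B_za)\}^{1/2}+b\|a\|$. Hence $V_z(b)\ge M$.

Conversely, let $M<\infty$. The set $\{B_z^*E_z(G|X)+a':E_zG^2\le M,\ \|a'\|\le b\}$ is convex and weakly compact. Its support function is $\{M\,i_z(B_za)\}^{1/2}+b\|a\|$, which dominates $\langle B_z^*Y,a\rangle$. So the set contains $B_z^*Y$, and $V_z(b)\le M$.

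The second equality follows by optimizing over the scale of $a$, using
$$\sup_{\lambda\ge0}\left(\frac{\lambda y^2}{1+\lambda\iota}-\lambda x^2\right)=\frac{(|y|-|x|)_+^2}{\iota}.$$

Next, let $\underline p(x)=\min_zp_0(z,x)>0$. Let $\mathcal D$ be the set of functions $d(x)$ with $\int d\,d\nu=0$ and $d/\underline p$ bounded. For each $z$, the functions $d/p_0$ are dense among the scores. Indeed, restrict $sp_0$ to $\{|s|\le K,\ \underline p\ge1/K\}$, recenter by a multiple of $\underline p$, and let $K\to\infty$.

For $d\in\mathcal D$, the map $z\mapsto dp_0^{-1/2}\in L^2(\nu)$ is continuous by dominated convergence. So is
$$i_z(d/p_0)=\int\kappa\,\bar d^{\,2}/\bar p_0\ d(\nu Q),$$
where a bar denotes conditional expectation given $O$ under $\nu\otimes Q$. Since $i_z^{1/2}$ is 1-Lipschitz for $\|\cdot\|_z$, approximation shows that $i_z(B_za)$ and $\Gamma_z(B_za)$ are continuous in $z$. In particular, $V_z(b)$ is measurable by (A.2).

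### A.2 Proof of Theorem 1: The Lower Bound

We use the van Trees inequality (Gill and Levit 1995). In a regular scalar family with a smooth compactly supported prior, the Bayes mean squared error is at least the reciprocal of the prior's Fisher information plus the mean Fisher information of the data.

*Choice of directions.* We may assume $\mathcal V>0$. Fix $v\in(0,\mathcal V)$. Consider the functions in $H^\beta[0,1]$ whose derivatives of order less than $\beta$ vanish at both ends. Let $\phi_k$ be the orthonormal eigenfunctions of the form $\int(\phi^{(\beta)})^2$ on this space, with eigenvalues $\lambda_k$. The space has finite codimension in the periodic Sobolev space, so $\lambda_k\sim(\varpi k)^{2\beta}$ by the min–max principle.

Put $b_k=\lambda_k^{1/2}T^{-\beta}$. By Fatou's lemma, for some large $T$ and $k_1$,
$$T^{-1}\sum_{k\le k_1}\int V_z(b_k)f(z)^{-1}dz>v.$$
In the last supremum of (A.2), restrict $a$ to increasing finite subsets of a countable dense set. Monotone convergence and continuity in $z$ then give step functions $a_k(z)$, on a regular partition, such that $\mathcal G-\mathcal E>v$, where
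$$\mathcal G=\frac1T\sum_{k\le k_1}\int\Gamma_z\{B_za_k(z)\}\,dz,\qquad\mathcal E=\frac1T\sum_{k\le k_1}b_k^2\int\|a_k(z)\|^2dz>0.$$
Given $\epsilon'>0$, Appendix A.1 and compactness give step functions $d_k(z)\in\mathcal D$, on a finer regular partition, with $\sup_z\|d_k(z)/p_0-B_za_k(z)\|_z\le\epsilon'$.

*The prior.* Fix $\eta>0$. Refine the partition into equal cells $I$ of length $\ell=Th$, where $nh^{2\beta+1}\to(1+\eta)\mathcal E$. Set
$$p=p_0+n^{-1/2}\sum_I\sum_{k\le k_1}\xi_{Ik}\,\phi_{Ik}(z)\,d_k(z).$$
The $\xi_{Ik}$ are independent. They have a common smooth compactly supported density with mean 0, variance 1 and Fisher information at most $1+\eta$. Uniformly in $\xi$, $|p/p_0-1|=O\{(nh)^{-1/2}\}$. So for large $n$, $p$ is a conditional density with $|p-p_0|\le\epsilon$.

The decomposition in (3) holds with $a(z)=n^{-1/2}\sum\xi_{Ik}\phi_{Ik}^{(\beta)}(z)a_k(z)$. Its remainder satisfies $\int\|\rho\|_\nu^2\le C\epsilon'^2$, with $C$ free of $\epsilon'$. This is at most $\epsilon^2$ for small $\epsilon'$. Moreover,
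$$E\int\|a(z)\|^2dz=\frac{\mathcal E}{nh^{2\beta+1}}\to\frac1{1+\eta}.$$
The integral is a sum of $1/\ell$ independent terms, each $O(\ell)$. By Hoeffding's inequality, $p\in\mathcal N(B,\epsilon)$ outside an event of prior probability at most $e^{-c/\ell}$. All the curves $\theta_p$ are uniformly bounded, so estimators may be truncated and this event is negligible.

*The Bayes risk.* The coefficient of $\theta_p-\theta_{p_0}$ on $\phi_{Ik}$ is $n^{-1/2}\xi_{Ik}\int Yd_k\,d\nu$. The Fisher information of the sample for $\xi_{Ik}$ is at most
$$\{1+o(1)\}\int f\,\phi_{Ik}^2\,i_z(d_k/p_0)\,dz,$$
uniformly in $\xi$. Apply the van Trees inequality to each coordinate, given the others, and sum using Bessel's inequality. The Bayes risk is at least
$$\frac{1-o(1)}{(1+\eta)nh}\cdot\frac1T\sum_{k\le k_1}\int\Gamma_z\{d_k(z)/p_0\}\,dz.$$
As $\epsilon'\to0$, the second factor tends to $\mathcal G>v+\mathcal E$. Also $\mathcal E/(nh)\sim h^{2\beta}/(1+\eta)$. Hence
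$$\liminf_n n^q\mathcal R_n(B,\epsilon)\ge(1+\eta)^{-2}(2\beta+1)\{v/(2\beta)\}^q.$$
Let $\eta\downarrow0$ and $v\uparrow\mathcal V$, and use (A.1). ∎

### A.3 Proof of Theorem 1: The Upper Bound

*Moments of (4).* Consider a subsample of size $n'\ge n/\log n$. With probability $1-O(1/n)$, every bin count is at least $1-1/\log n$ times its mean. Condition on bin memberships with this property. Let $\bar f$ be the bin average of $f$, and let $m_G(z)=E_p(G|Z=z)$. Summing over bins shows that $\hat m_{S,G}$ has
$$\text{mean }\ \Pi_S(m_Gf/\bar f),\qquad\text{integrated variance}\le\frac{1+o(1)}{n'}\int\frac{K_S(z,z)\,E_p(G^2|Z=z)}{f(z)}\,dz,\tag{A.3}$$
where $\Pi_S$ is the projection on $S$.

By I), $f/\bar f=1+O(n^{-1/2})$. Below we use $O(\log n)$ orthogonal bands, with $m_G$ uniformly bounded. So replacing $f/\bar f$ by 1 changes the mean by a function of squared norm $O(\log n/n)$. After truncation at $\pm\log n$, the exceptional event contributes $O(\log^2n/n)$. We ignore both terms.

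*Properties of the bands.* The operator defining $\sigma_k$ differs by finite rank from periodic $\beta$-fold integration, and it annihilates constants. The $e_k$ form an orthonormal basis of $\mathcal P_0^\perp$. For $m\in H^\beta$ and $|I|=\ell$,
$$\sigma_k\sim(\varpi k)^{-\beta},\qquad\int\tilde e_{Ik}=0,\qquad\int e_{Ik}\,m=\sigma_k\ell^\beta\int\tilde e_{Ik}\,m^{(\beta)}.\tag{A.4}$$
Let $\Delta_j$ be the projection on the $j$th coarse band. Then
$$\sum_{j\ge0}2^{2j\beta}\|\Delta_jm\|^2\le C(\|m\|^2+\|m^{(\beta)}\|^2).\tag{A.5}$$
To see this, let $u_l$ be the difference between the dyadic averages of $m^{(\beta)}$ at levels $l$ and $l-1$. If $l<j$, then $\Delta_j$ annihilates the $\beta$-fold integral of $u_l$. If $l\ge j$, the first integral of $u_l$ has norm at most $2^{1-l}\|u_l\|$. Piecewise Taylor approximation therefore gives $2^{j\beta}\|\Delta_jm\|\le C\sum_{l\ge j}2^{j-l}\|u_l\|$ for $j\ge1$. Young's inequality yields (A.5). Summing over coordinates extends it to $L^2(\nu)$-valued $m$. For $m=p$, its right side is bounded on $\mathcal N(B,1)$.

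*The estimator.* For a function $g(o)$, put $G=g/\kappa$ and $r_g=Y-Qg$. Then
$$\theta_p(z)-m_G(z)=\langle r_g,p(z,\cdot)\rangle_\nu.$$
Fix $\eta\in(0,1)$ and $T\ge1$. Let $\ell=2^{-J}=Th$, with $h\asymp n^{-1/(2\beta+1)}$. We add the solutions of (4) over the coarse bands $j\le J$ and over fine bands of level $J$, choosing $g$ separately for each band.

*Coarse bands.* At level $j$, use $g_b$ from IV) with $b=\eta(2^jh)^\beta$. By (A.5), the squared bias is at most $C\eta^2h^{2\beta}$. By (A.3), the variance is at most $Cn^{-1}\sum_{j\le J}2^j\bar V\{\eta(2^jh)^\beta\}$. Since $\bar V$ is nonincreasing, these bands contribute at most
$$C\eta^2h^{2\beta}+\frac C{nh}\int_0^{1/T}\bar V(\eta x^\beta)\,dx,\tag{A.6}$$
with $C$ free of $\eta$ and $T$.

*Fine bands.* Now put $b_k=1/(\sigma_kT^\beta)$. There is a $k_1$ such that $b_k\ge\sup_zL(z)$ for $k>k_1$. For those $k$, use $g=0$.

For $k\le k_1$, enumerate the rational linear combinations of the $\varphi_m$. On each dyadic interval $A$ of length $2^{-N}$, consider those among the first $N$ combinations that satisfy
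$$\sup_{z\in A}\|B_z^*r_g\|\le(1+\eta)b_k.\tag{A.7}$$
Let $g_{kA}$ minimize $\sup_{z\in A}E_zG^2$ among them.

Both $\|B_z^*r_g\|$ and $E_zG^2$ are continuous in $z$, and $V_z(b_k)<\infty$ by IV). By density and compactness, the minimum exists and is bounded uniformly in $A$ and in large $N$. On the interval containing a given $z$, its upper limit as $N\to\infty$ is at most $V_z(b_k)$. By the reverse Fatou lemma we can fix $N$ so that, for each $k\le k_1$,
$$\sum_A\int_A\frac{E_zG_{kA}^2}{f(z)}\,dz\le\int\frac{V_z(b_k)}{f(z)}\,dz+\frac\eta{k_1}.$$

Only finitely many functions $g$ occur, and they are bounded. Let $C'$ denote constants that may depend on them and on $T$. Since $|p-p_0|\le\epsilon$, (A.3) bounds the variance of the fine bands by
$$\frac1{nh}\left\{\frac1T\sum_k\int\frac{V_z(b_k)}{f(z)}\,dz+\eta+C'\epsilon+o(1)\right\}.\tag{A.8}$$

For the bias, pick $z_I\in I$, and let $r=r_g$ for the function $g$ used at $(I,k)$. By (3) and (A.4), the coefficient of the bias on $e_{Ik}$ is, up to sign,
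$$\frac{h^\beta}{b_k}\left\{\Big\langle B_{z_I}^*r,\int\tilde e_{Ik}\,a\Big\rangle+\int\tilde e_{Ik}\,\zeta_r\right\}.$$
Here, for $z\in I$,
$$\zeta_r(z)=\langle B_z^*r-B_{z_I}^*r,\,a(z)\rangle+\langle r,\rho(z)\rangle_\nu+u_r(z)-\bar u_r(z),$$
where $u_r=\langle r,\partial_z^\beta p_0\rangle_\nu$ and $\bar u_r$ is its average over $I$. The average may be subtracted because $\int\tilde e_{Ik}=0$.

Uniformly on $\mathcal N(B,\epsilon)$, $\|\zeta_r\|\le C'\epsilon+o(1)$. Use (A.7), and apply Bessel's inequality to $a$ and to each of the finitely many $\zeta_r$. The squared bias on $\mathcal P_J^\perp$ is then at most
$$h^{2\beta}\{1+\eta+C'\epsilon+o(1)\}^2.\tag{A.9}$$

*Conclusion.* As $T\to\infty$, the integral in (A.6) tends to zero. The first term in braces in (A.8) tends to $\mathcal V$ by dominated convergence. Indeed, $b_{\lceil xT\rceil}\to(\varpi x)^\beta$ and $b_{\lceil xT\rceil}\ge cx^\beta$, while $V_z(b)\le C\bar V\{\min(b/C,1)\}$ and $V_z(b)=0$ for large $b$.

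Given $\eta$, take $T_0$ large and fix a finite grid in $[T_0,2T_0]$ with successive ratios at most $1+\eta$. For each large $n$ we can choose $T$ in the grid, and $J$, so that $h$ is within a factor $1+\eta$ of any prescribed multiple of $n^{-1/(2\beta+1)}$. Add (A.6), (A.8) and (A.9). Let $n\to\infty$, $\epsilon\to0$, $T_0\to\infty$ and $\eta\to0$, in that order. The result follows from (A.1).

For any fixed $\epsilon\le1$, the same bounds give a risk of $O(n^{-q})$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* The constraint in (7) reads $\|\psi-\mathcal A^*G\|_z\le b/L_0$, and $L(z)=L_0\sigma(z)$. If $\Lambda$ has an atom at zero, all terms of (10) are infinite. Otherwise put
$$H(t)=E\frac{t^2}{(\Lambda+t)^2},\qquad D(t)=E\frac{\Lambda}{(\Lambda+t)^2}.$$
Then $H$ increases continuously from 0 to 1, $D(\infty)=0$, and $H'=-tD'$.

The function $G_t=\mathcal A(\mathcal A^*\mathcal A+t)^{-1}\psi$ minimizes $\|\psi-\mathcal A^*G\|_z^2+t\|G\|_z^2$. At $G_t$, the two squared norms are $\sigma^2H(t)$ and $\sigma^2D(t)$. Hence $V_z\{L(z)x^\beta\}=\sigma^2D(t)$ when $x^{2\beta}=H(t)$. Two applications of Tonelli's theorem give
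$$\int_0^1V_z\{L(z)x^\beta\}\,dx=\sigma^2\int_0^\infty H^{1/(2\beta)}\,\frac{H'}{t}\,dt=\sigma^2q\int_0^\infty\frac{H^{1/q}}{t^2}\,dt.$$
This proves the equality in (10). Finally,
$$\int_0^\infty\left(\frac t{\lambda+t}\right)^{2/q}\frac{dt}{t^2}=\frac{\beta}{(\beta+1)\lambda}.$$
Since $1/q>1$, Jensen's inequality gives the inequality in (10). When $W_B$ is finite, equality holds exactly when $\Lambda$ is degenerate. ∎

*Corollary 1.* In the unrestricted missing outcome problem,
$$\mathcal A^*\mathcal As=E_z(s|U)+\pi_0\{s-E_z(s|U)\}.$$
Therefore, for every $F\ge0$,
$$\sigma^2(z)\,EF(\Lambda)=E_z\{\mathrm{var}(Y|Z,U)F(\pi_0)\}+\mathrm{var}(\delta_0|Z=z)F(1).\tag{A.10}$$
It follows that
$$W_{opt}(z)=\sigma^2(z)E(1/\Lambda)=\sup_s\{2E_z(Ys)-i_z(s)\}.$$
The supremum may be restricted to $s=d/p_0$ with $d\in\mathcal D$. So $W_{opt}$ is lower semicontinuous, and it is positive. The supremum formula also shows that every unbiased $\Psi$ has conditional variance at least $W_{opt}(z)$ under $p_0$.

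Take any continuous $\underline W$ with $0<\underline W\le(1-\eta)W_{opt}$. The priors of Appendix A.2 have $p/p_0\to1$ uniformly, so eventually $\mathrm{var}_p(\Psi|Z=z)\ge\underline W(z)$. The risk of a linear smoother depends only on conditional means and variances. It is therefore at least the smoother's risk in Gaussian regression with mean $\theta_p$ and variance $\underline W$.

Repeat Appendix A.2 in this Gaussian experiment. There $i_z(s)$ becomes $\{E_z(Ys)\}^2/\underline W(z)$, and the middle term of (A.2) becomes $\underline W(z)\{1-b/L(z)\}_+^2$. The resulting bound is $\mathcal C_B(\underline W)$. Let $\underline W\uparrow W_{opt}$.

Since $i_z(s)\ge\{E_z(Ys)\}^2/W_{opt}(z)$, identity (A.2) also gives $W_B\le W_{opt}$. The statement on strict inequality follows from Theorem 2 and (A.10), because $\pi_0<1$. ∎

### A.5 Proof of Theorem 3

*M1) and M2) imply IV).* Let $\pi_*=\pi_0(0,U)$, with distribution function $F_*$, and put
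$$\Phi(t)=E\frac{t}{\pi_*+t}=\int_0^\infty\frac{F_*(ts)}{(1+s)^2}\,ds.$$
By M1) and M2), $F_*$ has finite norm in $L^{1/q}\{(0,\infty),t^{-2}dt\}$. Replacing $F_*(t)$ by $F_*(ts)$ multiplies this norm by $s^q$. Since $q<1$, Minkowski's inequality shows that $\Phi$ has finite norm too. Hence
$$\sum_{i\ge0}2^i\Phi(2^{-i})^{1/q}<\infty,\qquad\Phi(t)=O(t^q).\tag{A.11}$$

For $g=RY/(\pi_*+t)$ we have $\|r_g\|_\nu^2\le C\Phi(t)$ and $\int Q(g^2)\,d\nu\le C\Phi(t)/t$. Let $t(b)$ be the largest $t\in\{1,1/2,\ldots\}$ with $C\Phi(t)\le b^2$. Take the corresponding $g$ as $g_b$, and put $\bar V(b)=C\Phi\{t(b)\}/t(b)$, which is nonincreasing.

If $t(x^\beta)=2^{-i}$ with $i\ge1$, then $x^{2\beta}<C\Phi(2^{1-i})$. So (A.11) gives $\int_0^1\bar V(x^\beta)\,dx<\infty$. It also gives $t(b)\ge cb^{2/q}$.

*A reduction.* Wherever an inequality in (S) or (O) fails, replace the fitted value by the true one. This changes $\mathcal S$ and $\hat\theta_{ST}$ only with probability $O(1/n)$, and so changes the risks by $O(\log^2n/n)$. We may therefore assume that the inequalities hold everywhere.

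*Part (I).* Condition on the first two parts of the sample, and put $\tau=n^{-2/3}$. Then
$$E_p(\hat\Psi|Z)-\theta_p(Z)=E_p\left\{\left(\frac{\pi_0}{\hat\pi+\tau}-1\right)(Y-\hat\delta)\,\Big|\,Z\right\}.$$
Under (S), the first factor is at most $Cn^{-\gamma}+C\tau/(\pi_*+\tau)$ in absolute value. Since $p\le C$ and $E_\nu(Y^2|U)\le C$, (A.11) shows that the bias is $O(n^{-\gamma}+\tau^q)$. Under (O), the factor is bounded and $Y$ may be replaced by $\delta_p$, so the bias is $O(n^{-\gamma})$.

In both cases $E_p(\hat\Psi^2|Z)\le C\Phi(\tau)/\tau=O(\tau^{q-1})$. By (A.3) and Pythagoras' theorem, the risk exceeds $\min_{m\in\mathcal S}\|m-\theta_p\|^2$ by at most
$$C\left\{n^{-2\gamma}+\tau^{2q}+\frac{\log^2n}{n}+\frac{\dim(\mathcal S)\,\tau^{q-1}\log n}{n}\right\}=o(n^{-q}).$$

*Part (II).* Compute the estimator of Appendix A.3 from the second part of the sample, before truncation and with $\hat\pi$ in place of $\pi_0$. For large $n$ it belongs to $\mathcal S$. Indeed, it uses finitely many $\varphi_m$, $k$ and $A$, and its coarse bands have $t(b)\ge c(\eta h^\beta)^{2/q}\asymp1/n$.

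Under (S), each transformation is multiplied by $1+O(n^{-\gamma})$. Second moments therefore change by a factor $1+o(1)$. Since $E_p(|G|\mid Z)$ is uniformly bounded, the extra bias has squared norm $O(n^{-2\gamma}\log n)=o(n^{-q})$. The second part has size $n\{1-o(1)\}$, so (A.6), (A.8) and (A.9) still apply.

Part (I) now gives the upper bound in (11). Theorem 1 gives the lower bound.

*Part (III).* Use $G=\hat\delta$ on all coarse bands $j\le J$. This transformation is bounded, and its conditional mean is within $n^{-\gamma}$ of $\theta_p$. These bands contribute $C/(Tnh)+o(n^{-q})$. By (A.5), the part of $\theta_p$ outside $\mathcal P_J$ has squared norm $O(2^{-2J\beta})$. With part (I), this proves the rate.

If all scores are functions of $U$, replacing $G$ by $E_z(G|U)$ preserves the constraint in (7) and does not increase $E_zG^2$. The fine-band construction can then use combinations $G$ of the $\varphi_m(U,0,0)$, with $r=Y-G(U)$. These involve no selection probabilities. The proofs of (A.8) and (A.9) are unchanged, and part (I) completes the argument. ∎

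### A.6 Proof of Theorem 4

*Part (I).* Sufficiency follows from Appendices A.3 and A.5. For necessity, (A.10) gives $\sigma^2(z)H(t)\ge c\Pr(\pi_0\le t|Z=z)$. By (10),
$$L(z)^{1/\beta}W_B(z)\ge c\int_0^1\Pr(\pi_0\le t|Z=z)^{1/q}\,t^{-2}dt.$$
Integrate over $z$ and apply Jensen's inequality. If M2) fails, then $\mathcal C_B(W_B)=\infty$, and Theorem 1 gives $n^q\mathcal R_n(B,\epsilon)\to\infty$.

*Part (II).* Condition M2) holds because $\alpha>q$. Put $r_n=n^{-1/(1+1/\alpha+1/\beta)}$ and $\chi=Qg_n$. Consider the $L^1(\nu)$ distance from $Y$ to $\mathrm{span}\{1,\chi\}$.

Suppose first that this distance is at least $r_n$. By the Hahn–Banach theorem there is a function $d$ with $|d|\le1$, orthogonal to $1$ and $\chi$, such that $\int Yd\,d\nu\ge r_n$. Both densities $1\pm\epsilon d$ lie in $\mathcal N(B,\epsilon)$, and the estimator has the same mean under each. One of the two risks is therefore at least $\epsilon^2r_n^2$.

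Otherwise, after an affine change of $g_n$, we have $\|Y-\chi\|_{L^1(\nu)}<r_n$. This change is invertible for large $n$, because $Y$ is not constant. Let $d_t=1(\pi_0\le t)(Y-\delta_0)$. This function is bounded, with
$$\int Yd_t\,d\nu\ge ct^\alpha,\qquad i_z(d_t)\le Ct^{1+\alpha}.$$
Choose $t^\alpha=Kr_n$ with $K$ a large constant, so that $\int\chi d_t\,d\nu\ge ct^\alpha/2$. The Cauchy–Schwarz inequality gives
$$\mathrm{var}(g_n)\ge\frac{(\int\chi d_t\,d\nu)^2}{i_z(d_t)}\ge v_n,\qquad v_n\asymp r_n^{1-1/\alpha}.$$

Now take $p=1+m(z)d_1$, with $\|m\|_\infty$ and $\|m^{(\beta)}\|$ below a small constant. These densities lie in $\mathcal N(B,\epsilon)$. Both $\theta_p$ and $E_p(g_n|Z=z)$ are affine in $m(z)$, with slopes tending to the same positive limit. Also $\mathrm{var}_p(g_n|Z)\ge v_n/2$.

As in Appendix A.4, the maximal risk is at least a constant times the minimax risk for $m$ in Gaussian regression with variance of order $v_n$. Apply the van Trees inequality with one smooth bump of height $c\ell^\beta$ on each cell of length $\ell\asymp(v_n/n)^{1/(2\beta+1)}$. This bounds that risk below by $c(v_n/n)^q$. Finally, $v_n/n\asymp r_n^{2+1/\beta}$, so the bound is of order $r_n^2$. ∎
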